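# On the Capacity of a Formal Neuron That Must Concede Its Errors on Arrival

Claude

*Autonomous unpublished manuscript*

***Abstract*—A formal neuron with $n$ weights is to make $m$ prescribed decisions with at most $\epsilon m$ errors. Venkatesh and Psaltis studied errors placed at random, for which the capacity is $2n/(1-2\epsilon)$, and errors chosen with all the data in view. We ask what happens when the points arrive one at a time and each must be irrevocably accepted or conceded as an error.**

**For independent standard Gaussian points and each fixed $0<\epsilon<1/2$, we determine the capacity of this sequential protocol exactly. It is $\alpha_\epsilon n$, where $\alpha_\epsilon$ is given by a variational formula built on a scalar recursion. The upper bound holds for every sequential rule, whatever its computational cost. We show that $\alpha_\epsilon>2/(1-2\epsilon)$, that $\alpha_\epsilon-2\sim8\epsilon\ln(1/\epsilon)$ as $\epsilon\to0$, and that the gain over random errors is a logarithmic factor, with an explicit constant, as $\epsilon\to1/2$.**

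***Index Terms*—Capacity, error tolerance, formal neurons, Gaussian comparison, sequential selection.**

## I. Introduction

A formal neuron with $n$ weights can realize about $2n$ random decisions [2]. Venkatesh and Psaltis [1] asked how much more it can do if a fraction $\epsilon$ of the decisions may be wrong. In their *random* protocol, coin tosses determine which points are sacrificed, and the capacity is $2n/(1-2\epsilon)$. In their *exhaustive* protocol, these points are chosen after all the data have been inspected, and they obtained bounds.

They also observed, in their fourth footnote, that the coin tosses could be replaced by other random mechanisms, such as a Markov chain, without changing the capacity. What if the mechanism may look at the data seen so far? This is the position of a memory that must say at once whether it will store an item, and must honor all its promises. It may revise its weights freely, but it may not revise its choice of errors.

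Gaussian points offer such a memory no underlying rule to learn, and it cannot know which will prove troublesome later. It nevertheless gains, and the gain can be computed. Letting $n\to\infty$ with $\epsilon$ fixed, we prove the following.

- For Gaussian points, the sequential protocol has a capacity function $\alpha_\epsilon n$, determined by (1) and (2) below.
- As $\epsilon\to0$, $\alpha_\epsilon=2+(8+o(1))\epsilon\ln(1/\epsilon)$. To leading order, this gain matches the known upper bound for the exhaustive protocol.
- As $\epsilon\to1/2$, $\alpha_\epsilon$ exceeds $2/(1-2\epsilon)$ by the factor $(\beta_*+o(1))\ln\frac1{1-2\epsilon}$, where $\beta_*\approx0.597$. No sign-symmetric distribution in general position gains more than a logarithmic factor.

Section II defines the protocol, Section III proves the results, and the Appendix collects the Gaussian inequalities used.

We write $\xi$ for a standard normal variable, $\varphi$ and $\Phi$ for its density and distribution function, and $H$ for the binary entropy. Also $x_-=\max(-x,0)$, $x_+=\max(x,0)$, and $x\wedge y=\min(x,y)$. The Euclidean norm is $|\cdot|$, and the $L^2$ norm of a random variable is $\|\cdot\|$. "With high probability" means with probability tending to one as $n\to\infty$. Finally, for $a>0$,
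$$\mathsf M_af(x)=\inf_u\{f(u)+a(u-x)^2\}.$$

## II. Sequential Error Tolerance

Let $u^1,\dots,u^m\in\mathbb R^n$ be random points, and let the decisions $d^1,\dots,d^m\in\{-1,1\}$ be fixed or independent of them. Put $z_t=d^tu^t$. Weights $w$ make decision $t$ correctly if $\langle w,z_t\rangle>0$. Except in Theorem 3.1, the $z_t$ are independent standard Gaussian vectors.

*Definition 2.1:* A *sequential rule* accepts or concedes point $t$ as a measurable function of $z_1,\dots,z_t$ and of independent randomness. It may depend on $n$, $m$, and $\epsilon$.

> EVENT $\mathcal S_\epsilon(n,m)$: The rule concedes at most $\epsilon m$ points, and some choice of weights is correct on every accepted point.

*Definition 2.2:* The sequence $an$ is a *capacity function* if, for each $\lambda>0$, the supremum of $P\{\mathcal S_\epsilon(n,m)\}$ over rules tends to one when $m\le(1-\lambda)an$, and to zero when $m\ge(1+\lambda)an$.

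A conceded point counts as an error even if the final weights happen to get it right. Otherwise a rule could postpone every choice.

This protocol lies between the two in [1]. Sequential success implies exhaustive success. In the other direction, a rule can accept the first $(2-o(1))n$ points, fix weights for them, and then concede exactly the points that these weights get wrong. That attains $2n/(1-2\epsilon)$.

*Definition 2.3:* Given $0<\gamma_1\le\dots\le\gamma_L$, put $c_j=1/\gamma_j-1/\gamma_{j+1}$ for $j<L$, and $c_L=1/\gamma_L$. Define
$$C_L(x)=\gamma_Lx_-^2,\qquad C_j(x)=\min_a\Big\{a^2+E\,C_{j+1}\big(x+a\sqrt{c_j}+\xi/\sqrt L\big)\Big\},\tag1$$
and let $\nu_j=E[1\wedge C_j(\xi\sqrt{j/L})]$. Set
$$R_L(\alpha)=\sup_\gamma\Big\{\min_{1\le j\le L}\nu_j-\frac1{\alpha L}\sum_{j=1}^L\gamma_j\Big\},\qquad R(\alpha)=\sup_{L\ge1}R_L(\alpha).\tag2$$

We will show that $R(\alpha)$ is the least fraction of points that must be conceded when $m\sim\alpha n$.

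The term $L=1$ gives the formula of Gardner and Derrida [3], which Stojnic [4] proved to bound the exhaustive capacity. For the offline model at positive temperature, with bounded continuous potentials, a variational formula appears in [5]. Stochastic control describes what message passing [6], [7] and Lipschitz algorithms [8] achieve with all the data in hand, and (1) is a discrete relative of the equation in [7]. The rules considered here need not be stable or efficient. Jo and Lee [9] found the exact threshold for a different online problem, in which input *coordinates* arrive and binary *weights* are irrevocable. We know of no earlier treatment of the present protocol.

Our rule adapts incremental message passing [6], [7] and Gaussian conditioning [10]. The converse borrows uniform concentration over nearly orthogonal replicas from Subag [11] and Huang and Sellke [12], and resampling of the future from online lower bounds such as [13]. The added steps, which make the two bounds meet, are the postponement of corrections in Theorem 3.4 and the use of the cone of feasible weights to remove large jumps in Theorem 3.7.

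## III. Capacity Functions

### A. A Distribution-Free Bound

*Theorem 3.1:* Let the $z_t$ be in general position almost surely, with a joint law invariant under changing the sign of any one of them. If $m/n\to\alpha\in[2,\infty]$ and $H(1/\alpha)<1-2\epsilon$, then $P\{\mathcal S_\epsilon(n,m)\}\to0$ uniformly over rules.

*Proof:* Condition on the pairs $\pm z_t$ and on the rule's randomness. The signs remain independent and fair. The hyperplanes $z_t^\perp$ form
$$N_0=2\sum_{k<n}\binom{m-1}k\le2^{m(H(1/\alpha)+o(1))}$$
cells [2]. Let $S_t$ be the set accepted by time $t$, and let $N_t$ count the cells correct on $S_t$. For $0<s\le1$, consider $2^{s(2|S_t|-t)}N_t^s$.

If the rule would accept both signs of the next point, this quantity is multiplied on average by $2^s[p^s+(1-p)^s]/2\le1$, where $p$ is the fraction of surviving cells on one side. Otherwise the average factor is at most $\cosh(s\ln2)$. Markov's inequality gives
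$$P\{\mathcal S_\epsilon(n,m)\}\le\big[N_02^{-(1-2\epsilon)m}\big]^s\cosh(s\ln2)^m,$$
which tends to zero for small fixed $s$. ■

### B. The Capacity Formula

*Theorem 3.2:* For $0<\epsilon<1/2$, the equation $R(\alpha)=\epsilon$ has a unique solution $\alpha_\epsilon$. For Gaussian points, $\alpha_\epsilon n$ is a capacity function for $\mathcal S_\epsilon(n,m)$.

The proof occupies this subsection and the next two. We first identify (2) as the dual of a problem about a single point.

Let $B$ be a Brownian motion on $[0,1]$, let $\zeta$ be an independent uniform variable, and put $\mathcal B_s=\sigma(\zeta,B_r:r\le s)$. An *$L$-plan* consists of:

- an arrival stage $\tau\in\{1,\dots,L\}$, determined by $\zeta$;
- an acceptance event $A\in\mathcal B_{\tau/L}$;
- a correction $U\in L^2(\mathcal B_1)$, zero off $A$, with $B_1+U\ge0$ on $A$.

Here $B$ represents the point's uncorrected weighted sum as the weights are built up. The operators
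$$P_jU=1_{\{\tau\le j\}}E[U\mid\mathcal B_{j/L}]$$
are nested orthogonal projections, with $P_0=0$ and $P_L=I$. Put $D_j=\|U-P_jU\|^2$. The plan is *$\alpha$-admissible* if
$$D_j\le(1-j/L)/\alpha,\qquad0\le j<L.$$

We also regard $\gamma$ as a step function, equal to $\gamma_j$ on $((j-1)/L,j/L]$, to $\gamma_1$ at zero, and to $\gamma_L$ beyond one.

*Lemma 3.3:*

(a) Every $\alpha$-admissible $L$-plan has $P(A^c)\ge R_L(\alpha)$.

(b) If $\alpha<\alpha'$ and $\eta>0$, some $\alpha$-admissible $L$-plan has $P(A^c)\le R_L(\alpha')+\eta$.

*Proof:* Put $\mu_j=\gamma_{j+1}-\gamma_j$ for $0\le j<L$, with $\gamma_0=0$, and let $Q=\sum_i\gamma_i(P_i-P_{i-1})$. Then
$$\sum_j\mu_jD_j=\langle U,QU\rangle,\qquad\sum_j\mu_j(1-j/L)=\frac1L\sum_i\gamma_i,\qquad Q^{-1}=\sum_ic_iP_i.$$
The formula for the least-norm solution of a linear equation therefore gives
$$\langle U,QU\rangle=\min\Big\{\sum_i\|a_i\|^2:\ a_i=P_ia_i,\ \sum_i\sqrt{c_i}\,a_i=U\Big\}.$$
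Minimizing this subject to $B_1+U\ge0$ is a control problem with dynamic programming recursion (1). Thus acceptance costs $C_j(x)$ when $\tau=j$ and $B_{j/L}=x$. Equivalently, by Itô representation,
$$C_j(x)=\min_{a,\phi}\Big\{\gamma_ja^2+E\!\int_{j/L}^1\!\gamma\phi^2ds:\ x+a+\int_{j/L}^1(1+\phi)\,dB\ge0\Big\},\tag3$$
where $a$ is constant and $\phi$ is adapted and square integrable. Accepting precisely when this cost is at most one, and choosing the best stage, we obtain
$$\inf_{\text{plans}}\Big\{P(A^c)+\sum_j\mu_jD_j\Big\}=\min_j\nu_j.\tag4$$
This proves (a).

The vectors that dominate $(P(A^c),D_0,\dots,D_{L-1})$ for some plan form a convex set, since $\zeta$ can mix plans. Suppose that $\big(R_L(\alpha'),((1-j/L)/\alpha')_{j<L}\big)$ lay outside its closure. A linear functional with nonnegative coefficients would separate them strictly. Increase the coefficients slightly to make all of them positive, and normalize the first to one. By (4), this contradicts (2). The point thus lies in the closure, and (b) follows. ■

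A plan with an arrival time $T\in[0,1]$ determined by $\zeta$, and with $A\in\mathcal B_T$, gives an $L$-plan for every $L$: take $\tau=\max(1,\lceil LT\rceil)$. Put $D(0)=EU^2$ and, for $s>0$,
$$D(s)=E[U^2;T>s]+E[\operatorname{Var}(U\mid\mathcal B_s);T\le s].$$
Since $D_j=D(j/L)$, part (a) yields
$$D(s)\le(1-s)/\alpha\ \text{ for all }s<1\quad\Longrightarrow\quad R(\alpha)\le P(A^c).\tag5$$

Clearly $R\ge0$. Taking $T=0$ and $U=(B_1)_-$, and always accepting, gives $R(2)=0$ by the Gaussian Poincaré inequality. Taking $T=1$, $A=\{B_1\ge0\}$, and $U=0$ gives $R\le1/2$. The term $L=1$ shows that $R(\alpha)\to1/2$ as $\alpha\to\infty$.

By (2), $R$ is convex and nonincreasing as a function of $1/\alpha$. It is therefore continuous, and strictly increasing in $\alpha$ wherever it is positive. Hence $\alpha_\epsilon$ exists and is unique.

### C. Lower Capacity

*Theorem 3.4:* If $m/n\to\alpha\in(0,\infty)$ and $R(\alpha)<\epsilon$, some sequential rule achieves $\mathcal S_\epsilon(n,m)$ with high probability.

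*Proof:* By continuity and Lemma 3.3, there are $\alpha_1>\alpha$ and $0<\eta<1/2$ such that, for every $L$, some $\alpha_1$-admissible $L$-plan has $P(A^c)\le\epsilon-2\eta$.

*Step 1: A margin independent of $L$.* Put
$$T=\tau/L,\qquad X=|B_T|+\sqrt{1-T},\qquad W=1_A(X-B_1).$$
Then
$$W-P_jW=1_A\Big[1_{\{\tau>j\}}\big(2(B_T)_-+\sqrt{1-T}\big)-\big(B_1-B_{\max(T,j/L)}\big)\Big].$$
Since $1_A(B_T)_-\le|E[U\mid\mathcal B_T]|$, it follows that
$$\|W-P_jW\|\le2\sqrt{D_j}+2\sqrt{1-j/L}.$$

Replace $A$ by $A'=A\cap\{X\ge\eta\}$ and $U$ by $1_{A'}[(1-\theta)U+\theta W]$. Multiplication by $1_{A'}$ commutes with each $P_j$. The new plan is thus $\alpha$-admissible for some $\theta\in(0,1)$ depending only on $\alpha$ and $\alpha_1$. The event $X<\eta$ requires $T>3/4$ and $|B_T|<\eta$, so its probability is at most $\eta$. Renaming, we have
$$P(A^c)\le\epsilon-\eta,\qquad B_1+U\ge\theta\eta\ \text{ on }A.\tag6$$

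*Step 2: Postponing corrections.* Put $s(j)=\alpha\|P_jU\|^2$ and interpolate linearly. Admissibility says that
$$\tilde s_j:=(s(L)-1+j/L)_+\le s(j).$$
Let $x_j\le j$ be the least solution of $s(x)=\tilde s_j$ for $j<L$, and let $x_L=L$. With a new uniform variable $\zeta'\in[0,1)$, define
$$\pi_j=\lfloor x_j+\zeta'\rfloor,\qquad N_j=(P_{\pi_j}-P_{\pi_{j-1}})U.$$
The $N_j$ are orthogonal and sum to $U$, and
$$\alpha EN_j^2=\tilde s_j-\tilde s_{j-1}\le1/L.$$
Moreover, $N_j$ vanishes when $\tau>j$ and uses $B$ only up to time $j/L$.

*Step 3: The rule.* Give each index $t$ its own copies of $\zeta,\zeta'$ and $L$ Brownian bridges, all independent. Assign arriving points to indices in order of increasing $\tau_t$. The reindexed points are still independent Gaussian vectors, independent of these auxiliary variables. Batch $j$ consists of the indices with $\tau_t=j$.

Let $Z$ have rows $z_1,\dots,z_m$ and $L$ extra Gaussian rows generated by the rule. Fix a unit vector $e_1$ and put $g_1=Ze_1$. At stage $j=1,\dots,L$, do the following.

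1. Define $B^t$ on $[0,j/L]$ from the increments $g_{1,t}/\sqrt L,\dots,g_{j,t}/\sqrt L$ and the bridges. Accept a point of batch $j$ if its copy of $A$ occurs.
2. Form $v_j\in\mathbb R^{m+L}$ with entries $\sqrt{L/n}\,N_j^t$ for $t\le m$, entry $(1-\alpha LEN_j^2)^{1/2}$ in place $m+j$, and zeros elsewhere. Orthonormalize it against $f_1,\dots,f_{j-1}$ to get $f_j$. If this degenerates, use a unit vector orthogonal to them and supported on the extra rows.
3. Write the component of $Z^\top f_j$ orthogonal to $e_1,\dots,e_j$ as $\rho_je_{j+1}$, with $\rho_j>0$ and $|e_{j+1}|=1$. With fresh standard normals $\xi_{ij}$, set
$$g_{j+1}=Ze_{j+1}-\rho_jf_j+\sum_{i\le j}\xi_{ij}f_i.\tag7$$

The vectors $f_1,\dots,f_j$ vanish on all batches after $j$. Thus $e_{j+1}$ uses only points already seen, and the entries $g_{i,t}$ of a later point can be computed when it arrives. The rule is sequential.

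Each vector applied to $Z$ or $Z^\top$ is determined by earlier products and auxiliary randomness. By induction, $Z$ remains conditionally standard Gaussian on the orthogonal complements of the vectors used so far. Hence $\rho_j^2$ is chi-squared with $n-j$ degrees of freedom.

The vector $Ze_{j+1}$ has component $\rho_j$ along $f_j$. Its component along $f_i$, $i<j$, is zero, because $Z^\top f_i\in\operatorname{span}(e_1,\dots,e_{i+1})$. Its remaining component is a fresh standard Gaussian. Therefore $g_1,\dots,g_{L+1}$ are independent standard Gaussian vectors, independent of the variables drawn at the outset.

The indices consequently carry independent copies of the plan. By the law of large numbers, at most $\epsilon m$ points are conceded with high probability, and $\langle v_i,v_j\rangle\to1_{\{i=j\}}$ in probability. In particular $|f_j-v_j|\to0$. For $w=L^{-1/2}\sum_{j=1}^{L+1}e_j$, summing (7) gives
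$$\langle w,z_t\rangle=B_1^t+U^t+r_t,\qquad|r|^2/m\to1/L\ \text{ in probability}.\tag8$$
The only nonnegligible contribution to $r$ is $g_{L+1}/\sqrt L$.

*Step 4: Correctness on every accepted point.* Suppose no weights are correct on all accepted points. By Gordan's alternative, $\sum_t\lambda_tz_t=0$ for some nonzero $\lambda\ge0$ supported on them. By (6), (8), and Lemma A.2, with high probability this implies
$$0\ge\theta\eta\sum_t\lambda_t-|\lambda||r|\ge\big(c_\alpha\theta\eta-2/\sqrt L\big)\sqrt m\,|\lambda|.$$
This is impossible once the fixed number $L$ is large enough. ■

### D. Upper Capacity

Fix $L$ and $\gamma$. For $K>0$, define
$$V(q,y)=\inf_\phi E\Big[\int_q^1\gamma\phi^2ds+K\Big(y+\int_q^1(1+\phi)\,dB\Big)_-\Big],\qquad h=1\wedge V,$$
where $\phi$ is square integrable and adapted to the increments after $q$.

As a function of $y$, $V$ is nonnegative, convex, nonincreasing, and $K$-Lipschitz. For $q\le q'$,
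$$V(q',y)\le V(q,y)\le V(q',y)+\gamma_L(q'-q).$$
The first inequality follows by conditioning at $q'$ and applying Jensen's inequality. The second follows by taking $\phi=-1$ until $q'$. Put
$$\nu=\inf_{0\le q\le1}E\big[\mathsf M_{\gamma(q)}h(q,\cdot)(\xi\sqrt q)\big].$$

*Lemma 3.5:*

(a) Given $q\le q'$ and $y$, there is $p\in[0,K]$ such that $f(u)=V(q',y+u)+pu$ satisfies
$$E\,\mathsf M_{\gamma(q')}f\big(\xi\sqrt{q'-q}\big)\ge V(q,y).$$

(b) As $K\to\infty$, $\nu\to\min_j\nu_j$.

*Proof:* (a) Let $x+\psi_p(x)$ attain $\mathsf M_{\gamma(q')}f(x)$. The displacement $\psi_p(x)$ is bounded and continuous in $(p,x)$. It is nonnegative for $p=0$ and nonpositive for $p=K$. Choose $p$ so that $\psi=\psi_p(B_{q'}-B_q)$ has mean zero.

Represent $\psi$ as $\int_q^{q'}\phi\,dB$, and continue nearly optimally after $q'$. Since $\gamma$ is nondecreasing,
$$V(q,y)\le E\big[\gamma(q')\psi^2+V(q',y+B_{q'}-B_q+\psi)\big].$$
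This is the assertion, because the linear term in $f$ has mean zero.

(b) Put $C^K(q,\cdot)=\mathsf M_{\gamma(q)}V(q,\cdot)$, so that $\mathsf M_{\gamma(q)}h(q,\cdot)=1\wedge C^K(q,\cdot)$. Let $j=\max(1,\lceil Lq\rceil)$. As $\gamma$ is constant on $[q,j/L]$, conditioning at $j/L$ and the Itô isometry give
$$C^K(q,x)\ge E\,C^K(j/L,x+B_{j/L}-B_q).$$
By concavity of $1\wedge x$, only the times $q=j/L$, $1\le j\le L$, matter in the definition of $\nu$.

At those times $C^K$ is the problem (3) with its constraint replaced by a penalty. As $K\to\infty$, near-minimizers stay bounded in $L^2$. A weak limit satisfies the constraint, and the quadratic cost is weakly lower semicontinuous. Thus $C^K(j/L,x)\uparrow C_j(x)$, and monotone convergence applies. ■

Let $q\le q'$ belong to $\{0,1/k,\dots,1\}$. Call $(b,\Delta_1,\dots,\Delta_k)$ a *$(q,q')$-star* if $|b|\le1$, $\big||b|^2-q\big|\le13/k$, $\sum_i\Delta_i=0$, and
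$$\big|\langle\Delta_i,\Delta_j\rangle-(q'-q)1_{\{i=j\}}\big|\le13/k\quad\text{for all }i,j.\tag9$$

*Lemma 3.6:* Let $m=O(n)$. Take at most $m$ points $z_t$ and $k$ batches $(z^i_t)_{t\le\ell}$, with $\ell\le m$, all independent standard Gaussian. Given $\eta>0$, the following holds with high probability if $k$ is a large enough constant. For every set $S$ of indices and every $(q,q')$-star,
$$\begin{aligned}&\frac1k\sum_i\Big[\sum_{t\in S}V(q',\langle z_t,b+\Delta_i\rangle)+\sum_{t\le\ell}h(q',\langle z^i_t,b+\Delta_i\rangle)\Big]\\&\qquad\ge\sum_{t\in S}V(q,\langle z_t,b\rangle)+\nu\ell-n\gamma(q')(q'-q)-\eta n.\end{aligned}$$

*Proof:* Constants in this proof are independent of $k$ once $n$ is large. Fix one of the finitely many pairs $q,q'$, and put $r^2=q'-q$ and $a=\gamma(q')$. With high probability, all $k+1$ data matrices have operator norm at most $c\sqrt n$.

Consider deterministic parameters $\omega=(S,b,y,p)$, where $|b|\le1$, $y\in\mathbb R^m$ with $|y|\le c\sqrt n$, and $p\in[0,K]^m$. Put $f_t(u)=V(q',y_t+u)+p_tu$ and
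$$\Xi(\omega)=\min_{(\Delta_i)\text{ satisfying }(9)}\frac1k\sum_i\Big[\sum_{t\in S}f_t(\langle z_t,\Delta_i\rangle)+\sum_{t\le\ell}h(q',\langle z_t^i,b+\Delta_i\rangle)\Big].$$

*Concentration.* By (9), the Gram matrix of the $\Delta_i$ has operator norm at most 14. The objective is therefore $K\sqrt{14/k}$-Lipschitz in each $z_t$, and $5K/k$-Lipschitz in each $z_t^i$. So $\Xi(\omega)$ is $O(\sqrt{n/k})$-Lipschitz in the data, and
$$P\{|\Xi(\omega)-E\Xi(\omega)|>\eta n/4\}\le2e^{-c'\eta^2kn}.$$

Under the operator norm bounds, moving $b$ by $\eta'$ and $y,p$ by $\eta'\sqrt n$ changes $\Xi$ by $O(\eta'n)$. The same holds for its mean. The parameters have a net at this scale of size $e^{O(n)}$, with exponent independent of $k$. Choosing $\eta'$ small and then $k$ large gives, with high probability,
$$\sup_\omega|\Xi(\omega)-E\Xi(\omega)|\le\eta n/2.\tag{10}$$

*The mean.* For any unit vector $e$, $\sum_i\langle\Delta_i,e\rangle^2\le14$. We can thus move the $\Delta_i$ to vectors of length $r$ orthogonal to $b$, by an average distance $O(k^{-1/2})$. This costs $O(n/\sqrt k)$ in expectation.

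Now minimize separately over each $\Delta_i$. Conditionally on the numbers $\langle z^i_t,b\rangle$, Lemma A.1 applies in $b^\perp$. It gives
$$E\Xi(\omega)\ge\sum_{t\in S}E\,\mathsf M_af_t(r\xi)+\ell\,E\,\mathsf M_ah(q',\cdot)\big(\xi\sqrt{|b|^2+r^2}\big)-ar^2n-O(n/\sqrt k).$$
Since $|b|^2+r^2=q'+O(1/k)$ for a star, the second term is at least $\nu\ell-O(n/\sqrt k)$.

Because (10) is uniform, we may now choose $y_t=\langle z_t,b\rangle$ and take $p_t$ from Lemma 3.5(a). The linear terms cancel on a star, as $\sum_i\Delta_i=0$. The inequality follows for large $k$. ■

*Theorem 3.7:* If $m/n\to\alpha\in(0,\infty)$ and $R(\alpha)>\epsilon$, then $P\{\mathcal S_\epsilon(n,m)\}\to0$ uniformly over sequential rules.

*Proof:* For $\delta$ the reciprocal of an integer, let
$$\Theta(q)=\int_q^1[\gamma(s+\delta)+\delta]\,ds.$$
By (2) and Lemma 3.5(b), we can choose $L,\gamma$, then $K$, then $\delta$, so that
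$$\nu-\Theta(0)/\alpha>\epsilon.\tag{11}$$

For an accepted set $S$, define
$$\mathcal W_S=\{b:|b|\le1,\ \langle z_t,b\rangle\ge0\text{ for }t\in S\},$$
$$F_S(b)=\sum_{t\in S}V(|b|^2,\langle z_t,b\rangle)-n\Theta(|b|^2),\qquad\Psi(S)=\min_{b\in\mathcal W_S}F_S(b).$$
Initially $\Psi(\emptyset)=-n\Theta(0)$. If some weights are correct on $S$, normalizing them shows that $\Psi(S)\le0$.

Split the points into a bounded number of consecutive batches, each of size at most $\delta^2n$. Consider a batch of size $\ell$. Let $S$ be the set accepted before it, and $S'$ the set accepted from it. We claim that for each $\eta>0$, with high probability,
$$\Psi(S\cup S')+(\ell-|S'|)\ge\Psi(S)+\nu\ell-4\eta n.\tag{12}$$
Summing (12) shows that a successful rule concedes at least $\nu m-n\Theta(0)-O(\eta n)$ points. For small $\eta$ this exceeds $\epsilon m$, by (11). It remains to prove the claim.

Let $k$ be a large multiple of $1/\delta$, and let $J$ be a much larger constant. Let $(z^1_t)$ be the actual batch, and $(z^2_t),\dots,(z_t^J)$ independent copies. Define
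$$Y_i=\min_{b\in\mathcal W_S}\Big\{F_S(b)+\sum_{t\le\ell}h(|b|^2,\langle z_t^i,b\rangle)\Big\},$$
attained at $b_i$. Since $h=1\wedge V$, the left side of (12) is at least $Y_1$.

Because the rule is sequential, the $Y_i$ are identically distributed given the past. Changing one point of a batch changes $Y_i$ by at most one. With high probability, all $Y_i$ are therefore within $\eta n$ of their common conditional mean. It suffices to show that
$$\max_iY_i\ge\Psi(S)+\nu\ell-2\eta n.\tag{13}$$

With high probability, Lemma 3.6 holds for every choice of $k$ of the $J$ batches. By the pigeonhole principle and Ramsey's theorem, there are $k$ minimizers, relabeled $b_1,\dots,b_k$, for which $\lfloor k|b_i|^2\rfloor$ is constant and $\lfloor k\langle b_i,b_j\rangle\rfloor$ is constant over $i\ne j$. Call these values $kq'$ and $kq_0$.

We have $q_0\le q'$, and $|\sum b_i|^2\ge0$ gives $q_0\ge-3/k$. With $q=(q_0)_+$, each $\langle b_i,b_j\rangle$ is within $3/k$ of $q+(q'-q)1_{\{i=j\}}$. Hence
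$$b=\frac1k\sum_ib_i\in\mathcal W_S,\qquad\Delta_i=b_i-b$$
form a $(q,q')$-star. Replacing squared norms by the nearby values $q,q'$ in $V$, $h$, and $\Theta$ costs $O(n/k)$.

*Case 1: $q'-q\le\delta$.* Then $\Theta(q)-\Theta(q')\ge\gamma(q')(q'-q)$. Lemma 3.6 gives
$$\frac1k\sum_{i\le k}Y_i\ge F_S(b)+\nu\ell-\eta n-O(n/k),$$
which implies (13).

*Case 2: $q'-q>\delta$.* We shrink the star and move its center outward. Put
$$\tilde q=q'-\delta,\qquad\tilde\Delta_i=\sqrt{\delta/(q'-q)}\,\Delta_i,\qquad\tilde b=b+cb_1,$$
where $c\ge0$ makes $|\tilde b|^2=\max(|b|^2,\tilde q)$. This is possible because $b_1\ne0$. The result is a $(\tilde q,q')$-star with $\tilde b\in\mathcal W_S$.

For $t\in S$, shrinking the $\Delta_i$ cannot increase the average over $i$ of $V(q',\langle z_t,b+\Delta_i\rangle)$, by convexity and $\sum\Delta_i=0$. Adding $cb_1$ cannot increase it either, since $\langle z_t,b_1\rangle\ge0$. The terms involving $h$ increase by at most $\ell\le\delta^2n$. This loss is covered by
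$$\Theta(\tilde q)-\Theta(q')\ge\gamma(q')\delta+\delta^2.$$
Applying Lemma 3.6 to the new star gives the bound of Case 1 with $F_S(\tilde b)$ in place of $F_S(b)$. Again (13) follows. ■

*Proof of Theorem 3.2:* Pass to subsequences on which $m/n$ converges in $[0,\infty]$. Theorems 3.4 and 3.7 handle positive finite limits, and Theorem 3.1 handles an infinite limit. If the limit is zero, the points are eventually linearly independent and all can be accepted. ■

### E. Small and Large Tolerances

Define
$$I(\theta)=-\int_{-\theta}^\infty\ln\Phi(x)\,dx,\qquad\beta_*=\max_{\theta>0}\frac{\theta}{I(\theta)}.$$
Numerically, $\beta_*\approx0.597$.

*Theorem 3.8:*

(a) As $\epsilon\to0$, $\ \alpha_\epsilon=2+(8+o(1))\,\epsilon\ln(1/\epsilon)$.

(b) As $\epsilon\to1/2$, $\ \displaystyle\alpha_\epsilon\sim\frac{2\beta_*}{1-2\epsilon}\ln\frac1{1-2\epsilon}$.

(c) For every $0<\epsilon<1/2$, $\ \alpha_\epsilon>2/(1-2\epsilon)$.

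*Remarks:* The upper bound on $\alpha_\epsilon$ in (a) also holds for the exhaustive protocol [4]. Hindsight therefore adds nothing to the leading gain at small tolerance.

At large tolerance it matters greatly. The Hebb weights $\sum_tz_t$ err on a fraction tending to $\Phi(-1/\sqrt\alpha)$, so the exhaustive protocol permits $m$ of order $n/(1-2\epsilon)^2$. This observation and (b) each show that the factor $\kappa_\epsilon$ of [1] is unbounded. The upper capacity theorem there remains valid, but the accompanying estimate $\kappa_\epsilon<505$ fails near $\epsilon=1/2$.

*Proof:* (a) In (2), take $L=1$ and $\gamma_1=x^{-2}$, where $\Phi(-x)=\epsilon$. This gives
$$1/\alpha_\epsilon\ge E[\xi^2;-x<\xi<0]=\tfrac12-(2+o(1))\epsilon\ln(1/\epsilon).$$

For the reverse inequality, fix $0<q<1$. The continuous function $v(s)=E\operatorname{Var}((B_1)_-\mid\mathcal B_s)$ is strictly below $(1-s)/2$ for $s<1$, by the strict Poincaré inequality. Choose $p>0$ with $v(s)+3p\le(1-s)/2$ on $[0,q]$.

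Let $T=q$ with probability $p$, and $T=0$ otherwise. Concede only when $T=q$ and $B_q<-x\sqrt q$, where now $p\Phi(-x)=\epsilon$. Put
$$\theta=\epsilon^{2/3},\qquad U=1_A\max(\theta,-B_1),\qquad1/\alpha=\tfrac12+\theta^2-q\epsilon x^2.$$
On $A^c$, Jensen's inequality gives $E[(B_1)_-^2\mid\mathcal B_q]\ge qx^2$, so $D(0)\le1/\alpha$. For $0<s<q$ and small $\epsilon$, $D(s)\le v(s)+2p$. For $s\ge q$, the Poincaré inequality gives $D(s)\le(1-s)\Phi(-\theta)$.

Since $x^2\sim2\ln(1/\epsilon)$, the last two bounds are at most $(1-s)/\alpha$ for small $\epsilon$. By (5), $\alpha_\epsilon\ge\alpha$. Let $\epsilon\to0$ and then $q\to1$.

(b) It suffices to prove that
$$R(\alpha)=\tfrac12-(\beta_*+o(1))\frac{\ln\alpha}\alpha,\qquad\alpha\to\infty.\tag{14}$$

*Lower bound in (14).* Fix $\beta>\beta_*$. As $N\to\infty$, the functions
$$k_N(u)=1\wedge\big(-\beta\ln Ee^{-N(u+\xi)_-^2/2}\big)$$
increase to $1\wedge(-\beta\ln\Phi(u))$. Each $k_N-1_{\{u<0\}}$ is integrable, and the integrals tend to $\beta I(\theta)-\theta>0$, where $-\beta\ln\Phi(-\theta)=1$. Fix $N$ making the integral positive. By dominated convergence, there is $a_0>0$ such that $Ek_N(a\xi)\ge1/2$ for all $a\ge a_0$.

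Take
$$L=\lceil\alpha^2\rceil,\qquad j_0=\Big\lceil\frac{La_0^2}{1+a_0^2}\Big\rceil,\qquad\gamma_j=\frac{\beta L}{2(L+1-\max(j,j_0))}.$$
For $j\ge j_0$ we have $c_j=2/(\beta L)$, so shifting $\xi/\sqrt L$ by $a\sqrt{c_j}$ has relative entropy $a^2/\beta$. The Gibbs variational inequality, applied repeatedly in (1), yields
$$C_j(x)\ge-\beta\ln E\exp\Big[-\tfrac12\big(x\sqrt L+\xi\sqrt{L-j}\big)_-^2\Big].$$
We bound $\nu_j$ in three ranges.

- If $j_0\le j\le L-N$, then $\nu_j\ge Ek_N\big(\xi\sqrt{j/(L-j)}\big)\ge1/2$.
- If $j>L-N$, then $C_j(x)\ge1$ for $x\le-c/\sqrt L$, with $c$ depending only on $N,\beta$. Hence $\nu_j\ge1/2-O(1/\alpha)$.
- If $j<j_0$, then $c_j=0$, and concavity of $1\wedge x$ gives $\nu_j\ge\nu_{j+1}$.

Finally, $L^{-1}\sum_j\gamma_j=\beta\ln\alpha+O(1)$. Substitute in (2), and let $\beta\downarrow\beta_*$.

*Upper bound in (14).* We use Brownian motion started at $x$ and conditioned to end positive. It is the strong solution of
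$$dY_s=a_s\,ds+dB_s,\qquad a_s=\partial_y\ln\Phi\big(y/\sqrt{1-s}\big)\big|_{y=Y_s}.$$
This is Föllmer's drift, which satisfies $E\int_0^1a_s^2ds=-2\ln\Phi(x)$ [14]. The drift is a martingale on $[0,1)$, being the ratio of a Wiener martingale to the density process of the conditioned law.

Put $U_x=\int_0^1a_sds$, so that $x+B_1+U_x\ge0$. Let $d_x(u)=E\operatorname{Var}(U_x\mid\mathcal B_{1-u})$ for $u\le1$, and $d_x(u)=EU_x^2$ for $u>1$. The martingale $E[U_x\mid\mathcal B_s]$ starts at the initial drift and has differential $(1-s)\,da_s$. Writing $G(s)=Ea_s^2$, Fubini's theorem gives
$$\int_0^\infty\frac{d_x(u)}{u^2}du=G(0)+\int_0^1(1-s)\,dG(s)=-2\ln\Phi(x).\tag{15}$$

Let $\theta$ attain $\beta_*$, fix $0<\sigma_0<1$, and put
$$b=[2\pi(1-\sigma_0^2)]^{-1/2},\qquad\lambda=\frac1{\alpha bI(\theta)},\qquad\frac1{\sigma_1}=\frac1\lambda+\frac1{\sigma_0}.$$
Choose $\sigma$ with density $\lambda\sigma^{-2}$ on $[\sigma_1,\sigma_0]$, and let $T=1-\sigma^2$. Accept when $x=B_T/\sigma\ge-\theta$. On acceptance take $U=\sigma U_x$, driven by the rescaled Brownian motion after $T$.

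Given $\sigma$, the density of $x$ is at most $b\sigma$. Substituting $u=(1-s)/\sigma^2$ and using (15),
$$D(s)\le\lambda b\int_{-\theta}^\infty\!\int_0^\infty\sigma\,d_x\Big(\frac{1-s}{\sigma^2}\Big)d\sigma\,dx=\lambda bI(\theta)(1-s)=\frac{1-s}\alpha.$$
On the other hand,
$$P(A)-\tfrac12\ge\theta\varphi(\theta\sigma_0)E\sigma=\theta\varphi(\theta\sigma_0)\,\lambda\ln(1+\sigma_0/\lambda).$$
Apply (5), let $\alpha\to\infty$, and then let $\sigma_0\to0$. This proves (14).

(c) As a convex function of $1/\alpha\in(0,1/2]$, $R$ lies on or below the chord $1/2-1/\alpha$. By (a), it is not that chord. It therefore lies strictly below it at every interior point. ■

## IV. Conclusion

For Gaussian points, the capacity of a neuron that must concede its errors on arrival is given by (2). A rule using a bounded number of matrix–vector products and coordinatewise operations attains any smaller ratio $m/n$, and unlimited computation attains no larger one. The random protocol of [1] appears as the chord of the convex curve relating $\epsilon$ to $n/m$.

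Theorem 3.1 shows that other sign-symmetric distributions can at most replace $\beta_*$ by $1/(2\ln2)\approx0.721$. We do not know whether any distribution attains this constant.

## Appendix: Gaussian Inequalities

We use three standard facts [17].

- A $\Lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $s$ with probability at most $2e^{-s^2/(2\Lambda^2)}$.
- For a function of $\ell$ independent variables that changes by at most one with each, the corresponding bound is $2e^{-2s^2/\ell}$.
- For Lipschitz $f$, $\operatorname{Var}f(\xi)\le Ef'(\xi)^2$, strictly unless $f$ is affine.

*Lemma A.1:* Let $G$ be an $N\times n$ standard Gaussian matrix, and let $f_1,\dots,f_N$ be $K$-Lipschitz. For $a>0$ and $r\ge0$,
$$E\min_{|\Delta|=r}\sum_tf_t((G\Delta)_t)\ge\sum_tE\,\mathsf M_af_t(r\xi)-ar^2n-Kr\sqrt N.$$

*Proof:* Gordon's theorem [15] concerns centered Gaussian arrays $X_{ij},Y_{ij}$ with $EX_{ij}X_{ik}=EY_{ij}Y_{ik}$, and with $EX_{ij}X_{lk}\le EY_{ij}Y_{lk}$ for $i\ne l$. For any constants $s_{ij}$, it says that $\min_i\max_j(Y_{ij}+s_{ij})$ stochastically dominates $\min_i\max_j(X_{ij}+s_{ij})$. It extends to the index sets below by monotone limits over finite subsets.

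The function $f(v)=\sum_tf_t(v_t)$ is $\Lambda$-Lipschitz, with $\Lambda=K\sqrt N$. Hence
$$f(G\Delta)=\min_v\max_{|\lambda|\le\Lambda}\{f(v)+\langle\lambda,G\Delta-v\rangle\}.$$
Apply the theorem with $i=(\Delta,v)$, $j=\lambda$, and
$$Y=\langle\lambda,G\Delta\rangle+r|\lambda|\xi,\qquad X=r\langle\lambda,g\rangle+|\lambda|\langle g',\Delta\rangle,$$
where $g,g'$ are independent standard Gaussian vectors. The covariance of $Y$ minus that of $X$ is
$$(|\lambda||\lambda'|-\langle\lambda,\lambda'\rangle)(r^2-\langle\Delta,\Delta'\rangle),$$
which is nonnegative and vanishes when $\Delta=\Delta'$. Therefore
$$E\min_\Delta f(G\Delta)+r\Lambda\ge E\min_v\big\{f(v)+\Lambda(|v-rg|-r|g'|)_+\big\}.$$
The last minimum equals the minimum of $f$ over the ball $|v-rg|\le r|g'|$. This is at least $\sum_t\mathsf M_af_t(rg_t)-ar^2|g'|^2$. Take expectations. ■

The final lemma is the Gaussian form of Kashin's theorem; see [16].

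*Lemma A.2:* If $m/n\to\alpha<\infty$, there is $c_\alpha>0$ such that, with high probability, every $\lambda\in\mathbb R^m$ with $\sum_t\lambda_tz_t=0$ satisfies $\sum_t|\lambda_t|\ge c_\alpha\sqrt m\,|\lambda|$.
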